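# A Single-Reflection Proof of Exhaustiveness for General Contour Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Li, Zha and Chiaromonte that *General Contour Regression* (GCR) recovers the whole central subspace at the population level, given an elliptical predictor and a variance inequality. The GCR matrix commutes with the reflection across the central subspace, and the theorem follows by diagonalizing the two matrices together. The proof uses no coordinates, applies to each threshold separately, and needs only this one symmetry of the predictor. We also give an explicit range of thresholds on which the variance inequality holds. Two examples show that, contrary to a companion statement in the original paper, ellipticity does not imply the inequality for small thresholds.

## 1 Introduction and Background

Sufficient dimension reduction replaces a continuous predictor $X\in\mathbb R^p$ by a projection that retains its information about a response $Y$. The *central subspace* $\mathcal S=\mathcal S_{Y|X}$ (Cook, 1998) is the smallest subspace whose orthogonal projection $P$ satisfies

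$$Y\perp\!\!\!\perp X\mid PX. \tag{1}$$

We assume that it exists and has dimension $q$, with $0<q<p$. A method is *exhaustive* if its population version recovers all of $\mathcal S$. Classical methods such as Sliced Inverse Regression (Li, 1991) and Principal Hessian Directions (Li, 1992) can miss directions. Li, Zha and Chiaromonte (2004; hereafter LZC) introduced GCR to remedy this, and their main result, Theorem 3.1, establishes its exhaustiveness.

The closest earlier work is Li, Zha and Chiaromonte (2005), which supplies proofs omitted from LZC. The idea of using symmetries that leave the regression unchanged is theirs: their proof of Theorem 2.1, for simple contour regression, uses $p-q$ coordinate sign changes. Liu and Liao (2020, Proposition 1) prove a GCR statement with a quantitative eigenvalue gap, again for spherical predictors. Our step-by-step comparison is with the proof of Theorem 2.1. We have not made the same comparison with the GCR version in that article or with the supplement of Liu and Liao.

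In this paper we replace the sign changes, and the entrywise calculation that accompanies them, by the single reflection

$$R=2P-I_p .$$

This matrix is symmetric and orthogonal, and its eigenspaces are $\mathcal S$ and $\mathcal S^\perp$. The other ingredient is the standard fact that commuting symmetric matrices have a common orthonormal eigenbasis.

Section 2 gives the definitions, and Section 3 proves the theorem. Sections 4 and 5 examine its hypotheses and are not needed for the proof.

## 2 General Contour Regression

Let $\tilde X$ be an independent copy of $X$, and put $\Delta=\tilde X-X$ and $U=\Delta/\|\Delta\|$. For a unit vector $u$, let $\Pi_u=I_p-uu^T$. The variance of the response along the line through $x$ with direction $u$ is

$$V(x,u)=\operatorname{var}(Y\mid \Pi_uX=\Pi_ux),$$

taken to be a measurable function of the line. We write $V$ for $V(X,U)$, which is $V(X,\tilde X)$ in the notation of LZC. The population GCR matrix is

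$$F(c)=E[\Delta\Delta^T I(V\le c)]. \tag{2}$$

Call a threshold $c$ *admissible* if $\Pr(V\le c)>0$.

Conditional variances are defined only up to null sets, so we record why (2) is unambiguous. Given $X=x$, the direction $U$ has a density on the unit sphere. If $X$ has a Lebesgue density, this follows from polar coordinates about $x$. It also holds for every atomless spherical law. Such a law is a mixture of uniform laws on spheres $\|y\|=r>0$, and on each sphere the radial projection from $x$ is a local diffeomorphism outside the null set $\{y:x^Ty=r^2\}$.

By Fubini's theorem, therefore, a measurable identity that holds almost surely at $(X,u)$ for every fixed $u$ also holds almost surely at $(X,U)$. In particular, all versions of $V$ give the same $F(c)$.

**Example 2.1** Let $X\sim N(0,I_p)$ and consider the location model

$$Y=g(X)+\epsilon,\qquad \epsilon\perp\!\!\!\perp X,\quad E(\epsilon)=0,\quad \operatorname{var}(\epsilon)=\sigma^2 . \tag{3}$$

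Since $u^TX$ is independent of $\Pi_uX$,

$$V(x,u)=\sigma^2+\operatorname{var}\,g(z+Tu),\qquad z=\Pi_ux,\quad T\sim N(0,1). \tag{4}$$

For $g(x)=x_2^2$ this equals $\sigma^2+4z_2^2u_2^2+2u_2^4$.

## 3 Population-level Exhaustiveness

We state the hypothesis of LZC at a single threshold.

**Assumption 3.1** *The threshold $c$ is admissible, and all unit vectors $v\in\mathcal S$ and $w\in\mathcal S^\perp$ satisfy*

$$\operatorname{var}(v^T\Delta\mid V\le c)<\operatorname{var}(w^T\Delta\mid V\le c).$$

Exchanging $X$ and $\tilde X$ preserves their line and negates $\Delta$, so $E(\Delta\mid V\le c)=0$. The inequality thus says exactly that

$$v^TF(c)v<w^TF(c)w. \tag{5}$$

LZC assume this for all sufficiently small thresholds and conclude exhaustiveness for those thresholds. Their theorem is obtained by applying the following one to each such $c$.

**Theorem 3.1** *Let $X$ be elliptical with mean $0$ and variance $I_p$, and let $c$ satisfy Assumption 3.1. Then the $q$ smallest eigenvalues of $F(c)$ lie strictly below the others, and their eigenvectors span $\mathcal S$.*

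PROOF. A standardized elliptical vector is spherical, so $RX$ has the same law as $X$. By (1) and $PR=P$, the pair $(RX,Y)$ has the same law as $(X,Y)$. Since $\Pi_{Ru}R=R\Pi_u$, for every $u$ we have almost surely

$$V(RX,Ru)=\operatorname{var}(Y\mid R\Pi_uX)=V(X,u).$$

Replacing $(X,\tilde X)$ by $(RX,R\tilde X)$ in (2) therefore leaves the indicator almost surely unchanged, and gives

$$F(c)=RF(c)R^T. \tag{6}$$

So $F(c)$ commutes with $R$. A common orthonormal eigenbasis consists of $q$ vectors in $\mathcal S$ and $p-q$ vectors in $\mathcal S^\perp$. By (5), the eigenvalues of $F(c)$ on the former are strictly smaller than those on the latter. □

The converse is immediate: if the conclusion holds, the two sides of (5) are weighted averages of the lower and upper groups of eigenvalues. Thus Assumption 3.1 cannot be weakened.

For comparison, the argument of Li, Zha and Chiaromonte (2005, Theorem 2.1) first moves to coordinates adapted to $\mathcal S$, citing a transformation rule for central subspaces. For each of $p-q$ sign changes, it then averages the matrix with its transform and inspects the entries. This shows that each vector in a basis of $\mathcal S^\perp$ is an eigenvector. That intermediate statement is stronger than necessary. It is enough that $F(c)$ map $\mathcal S^\perp$ into itself, which (6) gives at once. The change of coordinates, the transformation rule, the family of sign changes and the entrywise averaging all drop out.

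For later use, note that the derivation of (6) applies to any orthogonal matrix $O$ for which $(OX,Y)$ has the law of $(X,Y)$. This gives a sufficient condition for Assumption 3.1.

**Theorem 3.2** *Let $X$ be as in Theorem 3.1, and put*

$$c_0=\inf\{V(x,u):\ \|Pu\|^2\ge 1/(p-q+1)\}.$$

*Every admissible $c<c_0$ satisfies Assumption 3.1.*

PROOF. Put $Q=I_p-P$. Identity (6) holds for every orthogonal matrix that fixes $\mathcal S$ pointwise, so $w^TF(c)w$ is the same for all unit $w\in\mathcal S^\perp$. On $\{V\le c\}$ we have $\|PU\|^2<1/(p-q+1)$, that is, $(p-q)\|P\Delta\|^2<\|Q\Delta\|^2$. Hence, for unit $v\in\mathcal S$,

$$v^TF(c)v\le E[\|P\Delta\|^2I(V\le c)]<\frac{E[\|Q\Delta\|^2I(V\le c)]}{p-q}=w^TF(c)w.\qquad\square$$

For the quadratic regression in Example 2.1, we have $q=1$ and $c_0\ge\sigma^2+2/p^2$. Every $c>\sigma^2$ is admissible, because $V(x,u)$ is continuous and equals $\sigma^2$ when $u_2=0$. So GCR is exhaustive for $\sigma^2<c<\sigma^2+2/p^2$. With $p=2$ and $\sigma=0.3$, this range contains the threshold $0.5$ used in Example 2.2 of LZC.

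## 4 Robustness against non-ellipticity

In the proof of Theorem 3.1, ellipticity served only to show that $RX$ has the law of $X$. The same proof therefore establishes the following.

**Theorem 4.1** *Let $X$ have a density and finite second moments, and suppose that $RX$ has the same law as $X$. Then the conclusion of Theorem 3.1 holds at every $c$ satisfying Assumption 3.1.*

For instance, suppose that $\mathcal S$ is spanned by the first $q$ coordinate vectors. It is enough that the density be unchanged when all the remaining coordinates are negated together. The active predictors need no symmetry, and the individual sign changes of the earlier proof need not preserve the distribution.

LZC also consider, under model (3) and without any symmetry, the matrix $A=E(\Delta\Delta^T\mid V=\sigma^2)$. Their Theorem 4.1 states that $\ker A=\mathcal S$. Its proof starts from the premise that $V=\sigma^2$ exactly when $\Delta\in\mathcal S^\perp$.

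Given that premise, this conclusion also has a short proof. Interpret conditioning on the null event $\Delta\in\mathcal S^\perp$ in the usual way, by restricting the density of $\Delta$ to $\mathcal S^\perp$ and normalizing it to a density $k$. Whenever $A$ exists in this sense,

$$b^TAb=\int_{\mathcal S^\perp}(b^Ty)^2k(y)\,dy .$$

A nonzero linear function on $\mathcal S^\perp$ vanishes only on a null set, so the integral is zero exactly when $b\in\mathcal S$. As $A$ is positive semidefinite, $\ker A=\mathcal S$. The premise is an additional hypothesis, however, as Example 5.1 shows.

## 5 Counterexamples

Theorem 3.2 of LZC asserts that, in a location model with a standardized elliptical predictor, Assumption 3.1 holds for all sufficiently small thresholds that select some pair. We have not reproved that assertion, because it is false as stated.

**Example 5.1** Take $X\sim N(0,I_3)$ and model (3) with

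$$g(x)=\psi(h(x)),\qquad h(x)=\frac{|x_1|}{\sqrt{1+x_2^2}} .$$

Here $0<a\le1$, and $\psi$ is bounded, continuous, zero on $[0,a]$ and strictly increasing on $[a,\infty)$. In the $(x_1,x_2)$-plane, the positive level sets of $g$ are hyperbolas and contain no line.

The subspace $\operatorname{span}(e_1,e_2)$ satisfies (1). If $u$ is orthogonal to any subspace satisfying (1), then the continuous regression function $g$ is invariant under translation along $u$. The shape of its level sets forces $u_1=u_2=0$. Hence $\mathcal S=\operatorname{span}(e_1,e_2)$.

By (4), $V\ge\sigma^2$. Up to a null set, the event $B=\{V=\sigma^2\}$ occurs exactly when the planar line through $PX$ and $P\tilde X$ lies in $\{h\le a\}$. Write $F_{ij}$ for the entries of $F(\sigma^2)$.

- By the Cauchy–Schwarz inequality, every line $x_1=\alpha+\gamma x_2$ with $\alpha^2+\gamma^2<a^2$ lies in $\{h\le a\}$. Thus $\Pr(B)>0$.
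- Going to infinity along the line shows that $|\Delta_1|\le a|\Delta_2|\le|\Delta_2|$ on $B$. Since $\Pr(|\Delta_1|=|\Delta_2|)=0$, we get $F_{11}<F_{22}$.
- The event $B$ is determined by $P(X+\tilde X)$ and the direction of $P\Delta$. By normality it is independent of $(\|P\Delta\|,\Delta_3)$. Thus $F_{11}+F_{22}=4\Pr(B)$ and $F_{33}=2\Pr(B)$.

It follows that

$$F_{11}<F_{33}<F_{22}. \tag{7}$$

By dominated convergence, (7) holds for $F(c)$ throughout some interval $\sigma^2\le c<\sigma^2+\tau$. Smaller thresholds select no pairs, and on this interval Assumption 3.1 fails with $v=e_2$ and $w=e_3$.

Moreover, $g$ is even in each coordinate, so (6) holds for all coordinate sign changes and $F(c)$ is diagonal. On the whole interval, GCR therefore returns $\operatorname{span}(e_1,e_3)$ instead of $\mathcal S$. Finally, $A=F(\sigma^2)/\Pr(B)$ is positive definite because $\Delta$ has a density, so $\ker A\ne\mathcal S$.

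The failure of Assumption 3.1 does not require a flat region in the response surface.

**Example 5.2** Keep $X$ and $h$, and take

$$\psi(t)=\sum_{j\ge1}b_j\tanh\big((t-1/j)_+\big),$$

with positive weights chosen recursively from $b_1=1$. Given $b_1,\dots,b_k$, the $k$th partial sum is of the type in Example 5.1, with $a=1/k$. Let $s_k$ denote $\sqrt{V-\sigma^2}$ for that partial sum, and put $D=\Delta_2^2-\Delta_3^2$. By (7), $E[D\,I(s_k=0)]>0$. Choose $t_k\in(0,1/k)$ so small that

$$E[\,|D|\,I(0<s_k\le2t_k)]<E[D\,I(s_k=0)], \tag{8}$$

and set $b_{k+1}=2^{-k}\min(t_1,\dots,t_k)$.

Let $s$ denote $\sqrt{V-\sigma^2}$ for the full series. Since $\sum_{j>k}b_j\le t_k$, formula (4) and the triangle inequality for standard deviations give $|s-s_k|\le t_k$. Hence

$$\{s_k=0\}\subset\{s\le t_k\}\subset\{s_k\le2t_k\},$$

and (8) yields $E[D\,I(s\le t_k)]>0$. So $F_{22}(c)>F_{33}(c)$ at the admissible thresholds $c=\sigma^2+t_k^2$, which tend to $\sigma^2$. As before, $\mathcal S=\operatorname{span}(e_1,e_2)$, and Assumption 3.1 fails at each of these thresholds.

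Here $\psi$ is strictly increasing on $[0,\infty)$, so the only planar line on which $g$ is constant is $x_1=0$. In particular, $V(X,u)>\sigma^2$ almost surely for every $u\notin\mathcal S^\perp$.

## 6 Conclusions

The exhaustiveness theorem for GCR follows from one identity, $F(c)=RF(c)R^T$. The identity separates the central subspace from its complement, and the variance inequality orders the two groups of eigenvalues. Ellipticity can be reduced to symmetry under one reflection. The variance inequality must be assumed or verified, even for normal predictors and small thresholds.

These results concern the population matrix only. The condition in Theorem 3.2 is sufficient but may leave no admissible threshold, and it would be useful to characterize the regression functions for which all small admissible thresholds work.

## References

Cook, R. D. (1998). *Regression Graphics*. Wiley, New York.

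Li, B., Zha, H. and Chiaromonte, F. (2004). Linear contour learning: a method for supervised dimension reduction. *Proceedings of the Conference on Uncertainty in Artificial Intelligence*. arXiv:1408.3359.

Li, B., Zha, H. and Chiaromonte, F. (2005). Contour regression: a general approach to dimension reduction. *Annals of Statistics* 33, 1580–1616.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association* 86, 316–327.

Li, K.-C. (1992). On principal Hessian directions for data visualization and dimension reduction: another application of Stein's lemma. *Journal of the American Statistical Association* 87, 1025–1039.

Liu, H. and Liao, W. (2020). Learning functions varying along a central subspace. arXiv:2001.07883.
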